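# The price of updating immersive sets in one cutting plane method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zabotin and Kazaeva limit the growth of the subproblems in a supporting hyperplane method by periodically discarding all cuts but the last. We ask how much storage discarding can save, and at what cost in steps. Fix the dimension $n\ge2$. Suppose that the method without updates stops within $N$ cuts, that only $S$ cuts may be stored, and that a discarded cut can be recovered only by building it again. In the worst case the number of steps has no bound in terms of $N$ if the updates are complete and $S\le N-2$, or if arbitrary cuts are discarded and $S<\lfloor (N-1)/4\rfloor$. If stored cuts may also be left out of the current subproblem, the threshold drops to the order $N/\log N$. For $CN/\log N\le S\le cN$, with suitable constants, the least worst-case number of steps is then $S\cdot2^{2^{\Theta(N/S)}}$. A rule with no advance knowledge of the problem attains the upper bound within a factor $N$. The lower bounds concern exact or sufficiently accurate solutions. They come from piecewise linear functions of two variables that force the method to play the pebble game on a prescribed graph.

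## 1. Introduction

Cutting plane methods of the type introduced in [1, 2] gain one inequality at every step. Conditions under which inequalities may be dropped without losing convergence have therefore been studied for a long time (e.g., [3–6]).

Zabotin and Kazaeva [7] proposed a method that approximates the epigraphs of penalized objective functions. In [8] they added a complete updating procedure: whenever the approximation is good enough, only the newest cut is kept. They proved that the method still converges.

A convergence theorem does not say what the updates cost, since the discarded cuts may have to be built again. This suggests the following question. *If the method without updates solves a problem with $N$ cuts, how many cuts must be stored to solve it in a number of steps bounded in terms of $N$, and how many steps are then needed?* Theorem 2 answers this in every fixed dimension $n\ge2$. In the worst case complete updating saves at most one cut, and arbitrary discarding saves at most a constant factor. A pool of temporarily unused cuts always allows a saving of order $\log N$, and in general no more.

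Trade-offs between memory and oracle calls are studied in [9–11]. There the query points are arbitrary, and $O(n)$ stored cuts already give the optimal worst-case number of calls. Here the points must solve the subproblems, and the comparison is with the run without updates on the same problem.

We use the theorems of [12–14] on the pebble game, and the shape of our bounds comes from them. Pebbling bounds have earlier been transferred to resolution [15] and to the cutting planes proof system for integer problems [16]. What is new here is a simulation, in both directions, between this game and a method of convex programming.

## 2. Problem statement

A convex function $f$ on $R_n$ is minimized over a convex compact set $D$ with nonempty interior. Write $f^*$ for the minimum, $\mathrm{epi}(f,D)=\{(x,\gamma):x\in D,\ \gamma\ge f(x)\}$ and $\mathrm{epi}\,f=\mathrm{epi}(f,R_n)$. We call $\gamma$ the *height* of $(x,\gamma)$. Points are ordered lexicographically by $(\gamma,x_1,\dots,x_n)$. Logarithms are binary.

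The *pebble game* is played on a directed acyclic graph, initially without pebbles. A pebble may be placed on a vertex if all its parents carry pebbles, and it may be removed at any time. A *pebbling* places a pebble on every vertex at least once. We use three known facts.

**(P1)** [12, 14] For every $d$ there is $C_d$ with the following property. If $C_d\nu/\log\nu\le s\le\nu$, every graph with at most $\nu$ vertices and in-degree at most $d$ has a pebbling with $s$ pebbles and at most $s\,2^{2^{C_d\nu/s}}$ placements.

**(P2)** [13] There is $c_0>0$ such that, for all large $\nu$, some graph with at most $\nu$ vertices and in-degree at most 2 needs more than $c_0\nu/\log\nu$ pebbles.

**(P3)** [14] There are $c_1,c_2>0$ such that, for all large $\nu$ and $c_2\nu/\log\nu\le s\le c_1\nu$, some graph with at most $\nu$ vertices and in-degree at most 2 needs at least $s\,2^{2^{c_1\nu/s}}$ placements with $s$ pebbles.

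## 3. The cutting plane method

As in [8], choose convex penalties $P_j$ that vanish on $D$ and satisfy $0\le P_j\le P_{j+1}$, and put $F_j=f+P_j$. Choose a point $v\in\operatorname{int}\mathrm{epi}(f,D)$, a convex compact set $G\supset D$ and a tolerance $\varepsilon\ge0$. Choose also a closed convex set $M_0\supset\mathrm{epi}\,F_0$ whose points over $G$ have heights bounded below.

For a finite set $A$ of half-spaces, let $u(A)$ be the lexicographically least point of $M_0\cap(G\times R_1)$ that lies in all of them. The method keeps a store of cuts, initially empty.

1. Choose a subset $A$ of the store and find $u=u(A)=(y,\gamma)$. If $y\in D$ and $f(y)-\gamma\le\varepsilon$, stop.
2. Choose an index $j$ not smaller than those used for the cuts in $A$. Find the point where $[v,u]$ meets the boundary of $\mathrm{epi}\,F_j$.
3. Build a cut, that is, a half-space supporting $\mathrm{epi}\,F_j$ at this point, and add it to the store.
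4. Discard any cuts from the store and go to step 1.

The cut in step 3 is selected by a fixed rule that depends only on $j$ and the point. Where $F_j$ is locally a maximum of finitely many affine functions, the rule selects the epigraph of one of them.

All cuts contain $\mathrm{epi}(f,D)$, so $\gamma\le f^*$. The set $M_0$ and the cuts in $A$ contain $\mathrm{epi}\,F_j$. Hence $u$ is not interior to $\mathrm{epi}\,F_j$, and step 2 is well defined.

Any execution of the method is called a *process*. Its *length* is the number of cuts built, counting repetitions. Its *storage* is the largest size of the store.

A process is *direct* if $A$ is always the whole store. In a general process the other stored cuts form a pool. A direct process has *complete updating* if step 4 always discards either nothing or everything except the newest cut. This covers the method of [8] with any sequence of thresholds.

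The *reference process* is direct, discards nothing and uses $F_0,F_1,\dots$ in turn. Denote its cuts by $T_1,T_2,\dots$ and put $u_j=u(\{T_1,\dots,T_j\})$. Thus $T_j$ is built at $u_{j-1}$.

Consider all data in dimension $n$ for which the reference process stops with length at most $N$. For each of them take the least length of a stopping process with storage at most $S$, or $\infty$ if there is none. The supremum of these lengths is the *price* $\Phi(N,S)$. Define $\Phi^{\rm dir}$ and $\Phi^{\rm com}$ in the same way for direct processes and for complete updating. All three prices are at most $N$ when $S\ge N$. A lower bound on a price applies even to discarding rules that know the whole problem.

We need one standard fact:

$$\text{every } A \text{ has a subset } B \text{ with } |B|\le n+1 \text{ and } u(B)=u(A). \tag{1}$$

Indeed, the points of $M_0\cap(G\times R_1)$ that precede $u(A)$ form a convex set disjoint from $\bigcap A$. By Helly's theorem in $R_{n+1}$, this set is disjoint from the intersection of at most $n+1$ of the cuts.

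**Theorem 1.** *There is $C=C(n)$ with the following property. Suppose that the reference process builds at least $N\ge2$ cuts and that $CN/\log N\le S\le N$. Then some process with storage at most $S$ reaches $u_N$, or stops earlier, within length $S\,2^{2^{CN/S}}$. A rule that has no advance information does the same within length $NS\,2^{2^{CN/S}}$. Apart from the store, this rule keeps only lists of indices and a bounded number of points.*

*Proof.* By (1), for each $j$ there is $B_j\subset\{1,\dots,j\}$ with $|B_j|\le n+1$ whose cuts determine $u_j$. Let $\Gamma_j$ be the graph on $1,\dots,j$ in which the parents of $r$ are the elements of $B_{r-1}$. If the cuts of these parents are stored, then one step with them as $A$ and with $F_{r-1}$ builds $T_r$. So every pebbling of $\Gamma_j$ can be carried out with cuts as pebbles.

Put $s=\lfloor S/3\rfloor$. For large $C$ we have $s\ge n+1$, and (P1) gives a pebbling of each $\Gamma_j$, $j\le N$, with $s$ pebbles and at most $R=s\,2^{2^{C_{n+1}N/s}}$ placements. Call its execution a *pass*. During a pass we can retain any $s$ prescribed cuts among $T_1,\dots,T_j$. Retaining those of $B_N$ proves the first assertion.

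For the second assertion, suppose that $B_0=\emptyset,\dots,B_{j-1}$ have been found, so that $\Gamma_j$ is known. Split $T_1,\dots,T_j$ into $q=O(N/S)$ groups of size at most $s/(n+1)$. For every union $A$ of at most $n+1$ groups, make a pass that retains $A$, and compute $u(A)$. Each of these points precedes or equals $u_j$, and by (1) one of them equals $u_j$. Hence $u_j$ is the greatest of them.

Restore the corresponding union by one more pass. Go through its cuts, deleting each one whose removal leaves the solution unchanged. The remaining set is inclusion-minimal, so by (1) it gives $B_j$.

Any cuts built at these trial steps are discarded at once, so the storage is at most $2s+1\le S$. Each $j$ costs at most $((q+1)^{n+1}+1)(R+1)+s$ steps. This is at most $S\,2^{2^{CN/S}}$ for large $C$. The theorem is proved.

## 4. The price of updating

For the lower bounds we first construct a run in which each cut depends on prescribed earlier cuts. We then make each cut unavailable except at the point where that run builds it. Finally we make every other way to the solution arbitrarily long.

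Let $n=2$ and $x=(\xi,\eta)$. Fix $m\ge1$ and integers $a(\tau)$ with $0\le a(\tau)<\tau$ for $\tau=1,\dots,m$. In Lemmas 1–3,

$$N=2m+1,\qquad D=G=[0,1]\times[-1,2m+3].$$

The point $v=(p,h)$ will lie in a fixed closed cube $\Omega\subset(\operatorname{int}G)\times[1,2]$. The function $f$ will be a maximum of affine functions that are less than 1 on $G$. For such a function $\ell$ and a point $u=(y,\gamma)$ put

$$\rho(\ell,u)=\frac{\ell(y)-\gamma}{h-\ell(p)}.$$

For $0\le t<1$, the point $(1-t)u+tv$ lies in $\mathrm{epi}\,\ell$ exactly when $t/(1-t)\ge\rho(\ell,u)$. So the cut built at $u$ belongs to a function with the largest $\rho(\ell,u)$, and this largest value is positive. The boundary point lies over $\operatorname{int}G$, so the penalties play no role. We shall also use the following consequence:

$$\text{if } [u,v] \text{ meets the graph of } \ell \text{ strictly below the graph of } \ell', \text{ then } \rho(\ell',u)>\rho(\ell,u). \tag{2}$$

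The *walls* are the four vertical planes through the sides of $G$. By *planes* we mean the walls and the graphs of the functions chosen so far. A *node* is the only common point of some three planes. The set $M_0$ will be a half-space bounded by one of the graphs. Then $u(A)$ is a vertex, so it is the node of three planes present in its subproblem.

**Lemma 1.** *There are affine functions $\ell_0,\dots,\ell_{N-1}$ with $|\ell_j|<1$ on $G$, with $\ell_0=w_0(\xi/2-\eta)$ for some $w_0>0$, and with $\ell_j(0)<0$ for $j\ge1$, that have the following properties.*

*(a) The problem $\min\{\gamma:x\in G,\ \gamma\ge\ell_r(x),\ r\le j\}$ has a unique solution $u_j$. It has negative height and lies strictly below the graphs of $\ell_r$, $r>j$.*

*(b) Exactly three planes pass through $u_j$, and the graph of $\ell_j$ is one of them. For $j=2\tau-1$ another is the graph of $\ell_{2a(\tau)}$. For $j=2\tau\ge2$ the other two are the graph of $\ell_{j-1}$ and a wall.*

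*(c) For $v\in\Omega$ and $1\le j<N$, the segment $[u_{j-1},v]$ meets the graph of $\ell_j$ at a point $v_j$ of positive height that lies strictly above the other graphs.*

*Proof.* 1) We construct affine functions $b_0=\xi/2,\ b_1,\dots,b_m$ on $[0,1]$ with distinct slopes in $[1/2,1)$. At every stage each of them forms an edge of positive length of their upper envelope, and $b_\tau(0)<0$ for $\tau\ge1$. In particular, the envelope takes values in $[0,1)$.

Suppose that $b_0,\dots,b_{\tau-1}$ are chosen. Let $z_\tau$ be the right endpoint of the edge of $b_{a(\tau)}$. Take two different numbers $\sigma_\tau,\sigma'_\tau$ strictly between the slope of this edge and the slope of the next edge (or 1, if there is no next edge). The line through $z_\tau$ with either of these slopes touches the envelope only at $z_\tau$. Let $b_\tau$ be the line with slope $\sigma'_\tau$, raised so slightly that all old edges survive and $b_\tau(0)<0$.

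Put $t_\tau(\xi)=2(m+2-\tau)+\sigma_\tau\xi$. Then $2m+3>t_1>\dots>t_m\ge4$ on $[0,1]$. Define

$$g_{2\tau}=b_\tau(\xi)-\eta,\qquad g_{2\tau-1}=\eta-t_\tau(\xi),\qquad Q_j=\{x\in G:\ g_r(x)\le0,\ r<j\}.$$

The function $g_j$ has a unique minimizer $q_j$ on $Q_j$. Namely, $q_0=(0,2m+3)$ and $q_{2\tau-1}=z_\tau$. The point $q_{2\tau}$ is an endpoint of the graph of $t_\tau$, because $\sigma_\tau\ne\sigma_\tau'$. In each case exactly two constraints of $Q_j$ are active at $q_j$, and

$$g_j(q_j)<0,\qquad g_{j+1}(q_j)>0\ \text{ if } j<N-1. \tag{3}$$

2) Put $\ell_j=w_jg_j$, choosing the numbers $w_j>0$ in turn. Let $u_j$ be the common point of the graph of $\ell_j$ and the two planes that correspond to the constraints active at $q_j$. As $w_j\to0$, this point tends to $(q_j,0)$. For small $w_j$ it therefore satisfies the other constraints in (a) strictly, and by (3) its height is negative.

Write the outer normals of the two planes as $(e_k,-\theta_k)$, $k=1,2$, where $\theta_k=0$ for a wall and $\theta_k=1$ for a graph. Since $q_j$ is the unique minimizer, $-\nabla g_j=\lambda_1e_1+\lambda_2e_2$ with $\lambda_1,\lambda_2>0$. Hence

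$$(w_j\nabla g_j,-1)+w_j\sum_k\lambda_k(e_k,-\theta_k)$$

is a positive multiple of $(0,0,-1)$. The three normals are independent and their multipliers are positive, so $u_j$ is the unique solution.

For $j<N-1$, take $w_j$ so small that $g_{j+1}>0$ at the point of height zero on $[u_j,v]$, for all $v\in\Omega$. This is possible by (3). Whatever $w_{j+1}$ is chosen next, $v_{j+1}$ then has positive height. By compactness this height is bounded away from zero on $\Omega$.

Finally, take $w_j$ so small that $\max_G|\ell_j|$ is less than 1, less than the absolute heights of $u_0,\dots,u_{j-1}$, and less than the heights of $v_1,\dots,v_{j-1}$ for all $v\in\Omega$. This completes (a) and (b), and it puts $v_j$ strictly above all later graphs. The point $v_j$ is also strictly above the earlier graphs, because $u_{j-1}$ is not below them and $v$ is strictly above them. The lemma is proved.

Put $M_0=\mathrm{epi}\,\ell_0$ and $T_j=\mathrm{epi}\,\ell_j$. Let $E_j$ be the line through $v$ and $u_j$. Let $\Lambda=\{(0,\eta,-w_0\eta)\}$ be the line in which the graph of $\ell_0$ meets the wall $\xi=0$.

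**Lemma 2.** *One can choose $v\in\Omega$ and add $3(N-1)$ affine functions to $\ell_0,\dots,\ell_{N-1}$ so that the resulting family $\mathcal C$ has the following properties. Here $U$ is the finite set of points $u(A)$ for which $A$ consists of epigraphs of functions from $\mathcal C$.*

*(a) All functions of $\mathcal C$ are less than 1 on $G$, and all except $\ell_0$ are negative at the origin. Each $v_j$ is strictly above all graphs except that of $\ell_j$. The point $o$ of height zero on $[u_{N-1},v]$ is strictly above all graphs.*

*(b) Exactly three planes still pass through each $u_j$.*

*(c) If $1\le j<N$ and $u\in U\setminus\{u_{j-1}\}$, then either $\rho(\ell_j,u)<0$, or $\rho(\ell_j,u)<\rho(\ell,u)$ for some $\ell\in\mathcal C$.*

*(d) The line $E_{N-1}$ is skew to $\Lambda$ and contains no point of $U$ other than $u_{N-1}$.*

*Proof.* By Lemma 1(b), $u_{N-1}\notin\Lambda$. Choose $v$ outside the plane spanned by $\Lambda$ and $u_{N-1}$, and outside all lines joining two nodes. Then $E_{N-1}$ is skew to $\Lambda$, and for each $j$

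$$u_j \text{ lies on exactly three planes and is the only node of nonpositive height on } E_j. \tag{4}$$

Let $p_j$ be the projection of $v_j$ to the $x$-plane. We add the functions

$$\ell_{jk}(x)=\ell_j(x)+\langle d_{jk},x-p_j\rangle-\delta,\qquad 1\le j<N,\quad k=1,2,3.$$

First take $\delta=0$. Restrict the vectors $d_{jk}$ to small open sets such that $0$ is always interior to the triangle $d_{j1}d_{j2}d_{j3}$. If the vectors are short enough, (a) holds, except that $v_j$ lies on the graphs of the $\ell_{jk}$. Also

$$\max_k\ell_{jk}(x)>\ell_j(x)\quad\text{for all } x\ne p_j. \tag{5}$$

We choose the vectors one at a time so as to preserve (4). No plane contains $v$. Hence the intersection lines of pairs of existing planes meet $E_0,\dots,E_{N-1}$ in finitely many points, which include all the $u_r$. It suffices that the new graph avoid those of them that have nonpositive height. None of these equals $v_j$, so each excludes at most a line of vectors $d_{jk}$. A suitable choice therefore exists.

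Now let $\delta>0$ be small. Then (a) and (b) hold. By (a), all functions of $\mathcal C$ are negative at $(0,\eta)$ for small $\eta>0$. So all points of $U$ have negative height.

Fix $j$ with $1\le j\le N$. Fix three planes with a single common point $u(\delta)$, other than the three planes through $u_{j-1}$. The point $u(\delta)$ depends continuously on $\delta$. If $u(0)$ has positive height, then $u(\delta)\notin U$ for small $\delta$.

Otherwise (4) gives $u(0)\notin E_{j-1}$. If moreover $j<N$ and $\rho(\ell_j,u(0))\ge0$, then $[u(0),v]$ meets the graph of $\ell_j$ at a point other than $v_j$. By (5) and (2), $\rho(\ell_{jk},u(0))>\rho(\ell_j,u(0))$ for some $k$.

This inequality, the alternative $\rho(\ell_j,u(0))<0$, and the relation $u(0)\notin E_{j-1}$ all persist for small $\delta$. There are finitely many triples of planes, so (c) and (d) follow. The lemma is proved.

**Lemma 3.** *For every integer $L\ge1$ there is a maximum $f$ of at most $4N+3L$ affine functions such that the following holds for all sufficiently small $\varepsilon\ge0$. The reference process builds $T_1,\dots,T_N$ and stops. Every process that obtains a point $y$ with $f(y)\le f^*+\varepsilon$ within length $L$ must first build $T_N$. In such a process, up to and including the first appearance of $T_N$, a cut $T_j$ is built only at steps where*

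*(i) $T_{j-1}\in A$, if $j\ge2$;*

*(ii) $T_{2a(\tau)}\in A$, if $j=2\tau$ and $a(\tau)\ge1$;*

*(iii) $T_{j-2}\in A$, if $j\ge3$ is odd;*

*(iv) $A$ contains no $T_r$ with $r\ge j$.*

*Proof.* 1) Choose $\mu\in(0,1)$ so that the points of $U$ have heights below $-\mu$ and $v_1,\dots,v_{N-1}$ have heights above $\mu$. Call an affine function $\psi$ *flat* if it has three properties:

- $|\psi|<\mu$ on $G$, and $\psi$ increases strictly with $\eta$;
- the subproblem with the single cut $\mathrm{epi}\,\psi$ has a unique point of least height, namely the point $u_\psi$ where the graph of $\psi$ meets $\Lambda$;
- $u_\psi$ is strictly above the graphs of $\mathcal C\setminus\{\ell_0\}$.

Suppose that $A$ consists of cuts from $\mathcal C$ and at least one flat cut. Then

$$u(A) \text{ is the highest of the points } u_\psi \text{ over the flat cuts of } A. \tag{6}$$

Indeed, $\gamma-\psi(x)$ grows as one moves up $\Lambda$. So the highest of these points is feasible, and it is the unique solution of a relaxed subproblem.

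Put $\ell_N=w(\eta-2)$ with $w>0$. Its graph meets $\Lambda$ at the point $u_N=(y_N,\gamma_N)$ with $\eta=2w/(w_0+w)$, which tends to the origin as $w\to0$. Moreover,

$$w(\nabla\ell_0,-1)+w_0(\nabla\ell_N,-1)+\tfrac12ww_0(-1,0,0)=(0,0,-w-w_0).$$

The multipliers are positive and the normals are independent. Hence, for each small $w$, the function $\ell_N$ and all affine functions sufficiently close to it are flat.

The segment $[u_{N-1},v]$ meets the graph of $\ell_N$ at a point $v_N$, which tends to $o$. For small $w$ it is strictly above all graphs of $\mathcal C$.

Let $\Pi$ be the plane through $E_{N-1}$ and $u_N$. By Lemma 2(d), every plane through $E_{N-1}$ meets $\Lambda$ at most once. In particular, $\Pi\cap\Lambda=\{u_N\}$. By excluding finitely many values of $w$, we ensure that $\Pi$ misses $X_0=U\setminus\{u_{N-1}\}$ and that no point of $U$ projects to $y_N$.

2) For $s=1,\dots,L$ we add three flat functions and define a finite set $X_s$. Suppose that the points of $X_{s-1}$ lie outside $\Pi$ and strictly below the graph of $\ell_N$. This is true of $X_0$.

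For $u\in X_{s-1}$, the segment $[u,v]$ meets the graph of $\ell_N$ outside $\Pi$, hence outside $[v_N,u_N]$. Choose a thin open triangle

$$\{x:\ \varphi_{sk}(x)<0,\ k=1,2,3\},\qquad \varphi_{sk}\text{ affine},$$

that contains the projection of $[v_N,u_N]$ and whose closure misses the projections of these meeting points. Put $\psi_{sk}=\ell_N+\kappa_s\varphi_{sk}$ with $\kappa_s>0$. By (2),

$$\max_k\rho(\psi_{sk},u)>\rho(\ell_N,u)\quad\text{for } u\in X_{s-1}. \tag{7}$$

Take $\kappa_s$ so small that the $\psi_{sk}$ are flat and

$$\max_k\rho(\psi_{sk},u)<\max_k\rho(\psi_{rk},u)\quad\text{for } 1\le r<s,\ u\in X_{r-1}. \tag{8}$$

This is possible by (7) at the earlier stages. Let $X_s$ consist of $X_{s-1}$ and the three points $u_{\psi_{sk}}$. Since $\psi_{sk}(y_N)<\gamma_N$, these points lie on $\Lambda$ below $u_N$. So they are outside $\Pi$ and strictly below the graph of $\ell_N$, as required.

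3) Let $f$ be the maximum of $\ell_N$, the functions of $\mathcal C$ and all the $\psi_{sk}$, and put $T_N=\mathrm{epi}\,\ell_N$. Each $v_j$, $1\le j\le N$, is strictly above all graphs except that of $\ell_j$. So the cut built at $u_{j-1}$ is $T_j$.

Also $u_N\in\mathrm{epi}\,f$, and therefore $y_N$ is the unique minimizer of $f$ on $G$. No point of $X_L\cup\{u_{N-1}\}$ projects to $y_N$. Let $\varepsilon$ be smaller than $f(y)-f^*$ at the projections of all these points. Then the reference process stops exactly at $u_N$.

Consider any process before it builds $T_N$. We claim that, for $s\le L$, its first $s$ cuts come from $\mathcal C$ or from the stages $1,\dots,s$. Assume this for $s-1$. By (6), the $s$-th cut is built at a point of $X_{s-1}\cup\{u_{N-1}\}$. At $u_{N-1}$ it is $T_N$. At a point of $X_{s-1}$, (7) excludes $T_N$ and (8) excludes the stages after $s$. This proves the claim.

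Consequently, within length $L$ all points lie in $X_L\cup\{u_{N-1}\}$ until $T_N$ is built. None of them is $\varepsilon$-optimal, and $T_N$ can first be built only at $u_{N-1}$.

A cut $T_j$ with $j<N$ cannot be built at a point $u_\psi$, since that point satisfies it. By Lemma 2(c), it can therefore be built only at $u_{j-1}$. If $u(A)=u_{j-1}$, then $A$ has no flat cut, because this point has height below $-\mu$. By Lemma 2(b), all three planes through $u_{j-1}$ are then present in the subproblem. Now Lemma 1(b) gives (i)–(iii), and Lemma 1(a) gives (iv). The lemma is proved.

Lemma 3 extends to $n>2$. Replace $G$ by $G\times[0,1]^{n-2}$ and add $x_3+\dots+x_n$ to every affine function. Give $v$ the new coordinates $1/2$ and raise it by $(n-2)/2$. All points $u(A)$ then have $x_3=\dots=x_n=0$, and the values of $\rho$ are unchanged.

We can now state the main result.

**Theorem 2.** *For every $n\ge2$ there are $c,C>0$ such that the following holds for all large $N$.*

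1. *$\Phi^{\rm com}(N,S)=\infty$ if $S\le N-2$.*
2. *$\Phi^{\rm dir}(N,S)=\infty$ if $S<\lfloor(N-1)/4\rfloor$.*
3. *$\Phi(N,S)=\infty$ if $S\le cN/\log N$.*
4. *If $CN/\log N\le S\le cN$, then*
$$S\,2^{2^{cN/S}}\le\Phi(N,S)\le S\,2^{2^{CN/S}}.$$

*Proof.* The upper bound is Theorem 1. For the lower bounds, apply Lemma 3 with $2m+1\le N$ and an arbitrary $L$. Consider a process that stops within length $L$, and follow it up to the first appearance of $T_{2m+1}$. By (i), it builds all of $T_1,\dots,T_{2m+1}$.

1) Take $m=\lfloor(N-1)/2\rfloor$ and $a(\tau)=1$ for $\tau\ge2$. By (i)–(iii), each $T_j$ with $j\ge3$ needs $T_{j-1}$ and some $T_r$ with $r<j-1$.

Consider the last complete update before $T_{2m+1}$ is built, or the start of the process if there is none. Suppose that the surviving cut is $T_j$ with $j\ge2$. By (iv), none of $T_1,\dots,T_j$ can be built afterwards. Then neither $T_{j+1}$ nor any later cut can be built, which is a contradiction.

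So all of $T_2,\dots,T_{2m+1}$ are built after that moment, and $T_1$ is present when $T_2$ is built. Nothing more is discarded, so the storage is at least $2m+1\ge N-1$. Since $L$ is arbitrary, assertion 1 follows.

2) Put $k=\lfloor(N-1)/4\rfloor$ and $m=2k$. Take $a(\tau)=0$ and $a(k+\tau)=\tau$ for $1\le\tau\le k$. In a direct process, consider the last step at which one of $T_1,\dots,T_{2k}$ is built.

By (iv), the store then contains no $T_r$ with $r>2k$. By (i), all those cuts are built later, and by (ii) they need $T_2,T_4,\dots,T_{2k}$. These $k$ cuts are never built again, so all of them are in the store at the end of that step. This proves assertion 2.

3) Let $\Gamma$ be a graph of in-degree at most 2 with topologically ordered vertices $1,\dots,\nu$, where $\nu\le(N-1)/4$. Let $\pi(k)$ and $\pi'(k)$ be the parents of $k$, with the value 0 for a missing parent. Take

$$m=2\nu,\qquad a(2k-1)=2\pi(k),\qquad a(2k)=2\pi'(k).$$

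We read the store as a position of the pebble game. A stored $T_{4k}$ marks the vertex $k$. A stored $T_{4k-2}$ or $T_{4k-1}$ marks the vertex $\pi(k)$, if it exists. The marked vertices carry pebbles, so there are at most $S$ pebbles.

Building $T_{4k-2}$ marks no new vertex, because by (ii) it needs $T_{4\pi(k)}$ when $\pi(k)\ne0$. Building $T_{4k-1}$ marks no new vertex either, because it needs $T_{4k-2}$. When $T_{4k}$ is built, $T_{4k-1}$ is stored, and so is $T_{4\pi'(k)}$ if $\pi'(k)\ne0$. Thus all parents of $k$ carry pebbles at that moment.

The process therefore yields a pebbling of $\Gamma$ with $S$ pebbles, and its length is at least the number of placements. Apply (P2) with the size bound $\lfloor(N-1)/4\rfloor$. For $S\le cN/\log N$ no such pebbling exists, whatever $L$ is. This proves assertion 3.

4) Take $\Gamma$ from (P3) with the same size bound, and take $L$ larger than the number of placements stated there. A stopping process either has length greater than $L$ or yields a pebbling of $\Gamma$. In both cases the lower bound of assertion 4 holds, after adjusting $c$ and $C$. The theorem is proved.

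Theorems 1 and 2 also locate the storage needed for a polynomial number of steps. Storage $CN/\log\log N$ suffices, even without advance information, whereas storage $(c/2)N/\log\log N$ does not.

The hard functions and the required accuracy depend on $L$, and some growth in the number of pieces is unavoidable. Indeed, let $D=G$ and let $f$ have $M$ pieces. The process that keeps only a set $B$ from (1) and the new cut produces lexicographically increasing points. It therefore stops within length $(M+1)^{n+1}$. Our functions have $O(N+L)$ pieces.

The lower bounds apply to discarding and rebuilding cuts. They do not cover methods that aggregate cuts, move the point $v$ or use a different subproblem. Theorem 1 counts steps and stored cuts, and it does not count the work of planning the pebblings.
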